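# Optimal Dendrite Counts for a Single Morphological Neuron

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ritter and Urcid proved that one morphological neuron with dendrites can approximate any compact subset of $\mathbb R^n$ to any accuracy $\varepsilon>0$. We study the least number of dendrites that achieves this, for $n\ge2$. In the Chebyshev distance, with $0<\varepsilon<1$, the worst case over compact subsets of the unit cube is exactly $\lceil\lceil1/\varepsilon\rceil^n/2\rceil+1$. In the same distance, a compact set whose boundary meets $N$ closed cells of a grid of mesh $\varepsilon$ needs at most $(2n-1)N+1$ dendrites, and some such sets need at least $n(N-1)+1$. For a compact set with Lipschitz boundary and any norm, the least number lies between $(2^{-n}\Lambda-o(1))\varepsilon^{1-n}$ and $(\Lambda+o(1))\varepsilon^{1-n}$ as $\varepsilon\to0$. Here $\Lambda$ is an explicit boundary integral involving the covering density of the simplex. Every convex body attains the upper constant. If the norm is invariant under sign changes of the coordinates, then every factor between $2^{-n}$ and $1$ occurs for some set.**

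***Index Terms*—Approximation rates, covering density, dendrite computation, lattice algebra, morphological neural networks, single-neuron computation.**

## I. Introduction

The computing power of a morphological neuron resides in its dendrites. Ritter and Urcid [1, Theorem 1] showed that for every compact $X\subset\mathbb R^n$ and every $\varepsilon>0$, some single layer morphological perceptron (SLMP) accepts all of $X$ and rejects every point farther than $\varepsilon$ from $X$. Their theorem gives no bound on the number of dendrites, although this number governs both the storage and the running time of the neuron.

In this paper we replace the existence statement by upper bounds, together with lower bounds that hold for every choice of weights. We obtain the exact worst case in the Chebyshev distance, a bound for each compact set in terms of its boundary alone, and the best possible asymptotic constants for sets with Lipschitz boundary. For instance, the construction in [1] spends at least a constant multiple of $\varepsilon^{-3}$ dendrites on the unit ball of $\mathbb R^3$. We show that the optimal number, in the Euclidean distance, is $(3+o(1))\varepsilon^{-2}$.

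Section II reviews earlier work and identifies the ideas that we borrow. Section III recalls the neuron and the facts about coverings that we need. In Section IV we define the dendritic cost of a set and examine it in two planar examples. Section V states the main theorems, whose proofs are given in the Appendix. Section VI describes a construction algorithm and applies the theorems to some standard sets. We close with the questions that remain open.

## II. Dendrites and Their Number

The proof in [1] encloses $X$ in its smallest hyperbox $R(X)$ and removes cubes of side $\varepsilon$, one for each inhibitory dendrite. These cubes must cover all points of $R(X)$ farther than $\varepsilon$ from $X$. Their number is therefore at least $(\operatorname{vol}(R(X)\setminus X)-o(1))\varepsilon^{-n}$.

The theorem was extended to several disjoint compact classes in [2]. Later work supplied constructive training methods [3], [4], dendrites bounded by oblique hyperplanes [5], and universal approximation theorems for other morphological architectures [6], [7]. We know of no earlier matching upper and lower bounds for the number of dendrites in the theorem of [1].

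Two other fields are relevant. The first is the theory of disjunctive normal forms [8]. It is classical that $2^{n-1}$ terms suffice for every Boolean function of $n$ variables and that parity needs this many. It is also classical that a function with few zeros has a short normal form, which can be read from a decision tree. The proofs of Theorems 1 and 2 adapt these arguments to continuous inputs.

The second is the approximation of Pareto fronts by finitely many orthants [9]. Litvak and Livshyts [10, Proposition 3.1] used the fact that covering a flat front by orthants amounts to covering it by translates of a simplex. The work closest to our Theorem 3 is that of Wegel, Di Gennaro, So, and Yang [11, Theorem 1]. They determine the limiting distribution of Pareto coverings of a smooth front whose normal has all its components bounded away from zero, by passing to linear fronts and simplex coverings. The local analysis of a smooth monotone surface should thus be credited to them. Localization of this kind also goes back to the theory of polytopal approximation [12].

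Theorems 3 and 4 go further in four respects. The boundary need be neither smooth nor monotone, components of the normal may vanish, the norm is arbitrary in Theorem 3, and the covering sets are arbitrary boxes. The last point changes the answer, since one box can serve up to $2^n$ distant parts of the boundary.

## III. Computational Basis for Counting Dendrites

Throughout, $n\ge2$ and $X\subset\mathbb R^n$ is nonempty and compact. In the model of [1], the $k$th dendrite computes

$$\tau_k(x)=p_k\bigwedge_{(i,l)}(-1)^{1-l}(x_i+w_{ik}^l),\qquad p_k\in\{-1,1\},\tag{1}$$

where $(i,l)$ runs over a nonempty subset of $\{1,\dots,n\}\times\{0,1\}$. The neuron accepts $x$ when $\bigwedge_k\tau_k(x)\ge0$.

By a *box* we mean a product of $n$ intervals, which may be unbounded. Put $\alpha_i=-w^1_{ik}$ and $\beta_i=-w^0_{ik}$, with an infinite value for an absent synapse. An excitatory dendrite ($p_k=1$) rejects exactly the points outside the closed box with bounds $\alpha_i,\beta_i$. An inhibitory dendrite ($p_k=-1$) rejects exactly the points of the open box $\prod_i(\alpha_i,\beta_i)$.

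Two elementary facts will be used repeatedly. A box that contains two points contains the smallest closed box through them. A closed box that misses $X$ can be enlarged to an open box that misses $X$, because $X$ is compact.

For compact $A\subset\mathbb R^k$ and a $k$-simplex $S$, let $\mathcal M(A,S)$ be the least number of translates of $S$ that cover $A$. Let $\theta_k$ be the infimum of the densities of coverings of $\mathbb R^k$ by translates of $S$. By affine invariance it does not depend on $S$ [13]. For every cube $Q$,

$$\lim_{t\to0}t^k\operatorname{vol}(S)\,\mathcal M(Q,tS)=\theta_k\operatorname{vol}(Q).\tag{2}$$

Indeed, a covering of a cube can be repeated periodically, and a covering of space can be restricted to a large cube.

Clearly $\theta_1=1$, and Januszewski [14] proved that $\theta_2=3/2$. For $k\ge3$ one has

$$k/e<\theta_k\le k\ln k+k\ln\ln k+5k,\tag{3}$$

where the upper bound is due to Rogers [15] and the lower bound to Wang and Xue [16]. These values enter only in the examples.

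## IV. Model of Dendritic Cost in a Morphological Neuron

Fix a norm $\|\cdot\|$ on $\mathbb R^n$, let $d$ be its distance, and set

$$Y_\varepsilon=\{y\in\mathbb R^n: d(y,X)>\varepsilon\}.$$

The *dendritic cost* $K(X,\varepsilon)$ is the least number of dendrites of a neuron that accepts every point of $X$ and rejects every point of $Y_\varepsilon$. In this notation, the theorem of [1] says that $K(X,\varepsilon)<\infty$.

Let $\kappa(X,\varepsilon)$ be the least number of open boxes that miss $X$ and cover $Y_\varepsilon$. Then

$$K(X,\varepsilon)\le\kappa(X,\varepsilon)\le K(X,\varepsilon)+2n.\tag{4}$$

For the first inequality, make each box an inhibitory dendrite. For the second, note that the excitatory dendrites together reject the complement of one closed box, and this complement is a union of at most $2n$ open half-spaces.

The next two examples use the Chebyshev distance $\max_i|x_i-y_i|$.

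*Example 1:* Let $X=\{|x_1|+|x_2|\le1\}$, and take one excitatory dendrite for the square $[-1,1]^2$. A point of $Y_\varepsilon$ in this square has $|x_1|+|x_2|>1+2\varepsilon$. Hence the interval $(1-|x_2|,|x_1|)$ contains a multiple $t\in(0,1)$ of $2\varepsilon$, and the point lies in one of the four quadrants $\{\pm x_1>t,\ \pm x_2>1-t\}$. These quadrants miss $X$, so $K(X,\varepsilon)\le1+2/\varepsilon$.

*Example 2:* Now let $X$ be the square $[-2,2]^2$ with the open diamond $\{|x_1|+|x_2|<1\}$ removed. The part of $Y_\varepsilon$ inside the hole is covered by the rectangles $\{|x_1|<t,\ |x_2|<1-t\}$, with $t$ as before. Thus $K(X,\varepsilon)\le1+1/(2\varepsilon)$. The oblique part of the boundary is the same as in Example 1, but each dendrite now touches it at four vertices.

Theorems 3 and 4 show that both constructions are asymptotically optimal.

## V. Computational Cost of a Morphological Neuron with Dendritic Structure

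We begin with the exact worst case.

*Theorem 1:* Use the Chebyshev distance. Let $R=\prod_i[0,a_i]$ with all $a_i>0$, let $\varepsilon>0$, and put $M=\prod_i\lceil a_i/\varepsilon\rceil$. Every nonempty compact $X\subset R$ satisfies

$$K(X,\varepsilon)\le\lceil M/2\rceil+1.\tag{5}$$

If at least two of the $a_i$ exceed $\varepsilon$, then equality holds for some finite set $X\subset R$.

Most sets of interest cost far less, because only the boundary has to be paid for. Let $N(\partial X,\varepsilon)$ be the number of closed cells of a cubical grid of mesh $\varepsilon$ that meet $\partial X$, minimized over all translates of the grid.

*Theorem 2:* Use the Chebyshev distance. Every nonempty compact $X$ and every $\varepsilon>0$ satisfy

$$K(X,\varepsilon)\le\kappa(X,\varepsilon)\le(2n-1)\,N(\partial X,\varepsilon)+1.\tag{6}$$

For every $\varepsilon>0$ and $N\ge1$ there is a set $X$ with $N(\partial X,\varepsilon)=N$ and $K(X,\varepsilon)\ge n(N-1)+1$.

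In particular, if $\partial X$ has upper box dimension $s$, then $K(X,\varepsilon)\le\varepsilon^{-s-o(1)}$.

We say that $X$ has *Lipschitz boundary* if, near each boundary point and after a rotation, it coincides with the closed region below the graph of a Lipschitz function. Every convex body has this property. Such a set has an outer unit normal $\nu(x)$ at almost every point of $\partial X$ with respect to the surface measure $\mu$. For a Euclidean unit vector $u$, put $h(u)=\max\{u\cdot z:\|z\|\le1\}$, and define

$$\varphi(u)=(n-1)!\,\theta_{n-1}\frac{|u_1u_2\cdots u_n|}{h(u)^{n-1}},\qquad \Lambda(X)=\int_{\partial X}\varphi(\nu)\,d\mu.\tag{7}$$

For the Euclidean distance $h=1$, and for the Chebyshev distance $h(u)=\sum_i|u_i|$. We call $X$ *monotone* if $X\subset[0,\infty)^n$ and if $z\in X$ whenever $0\le z\le x$ coordinatewise for some $x\in X$.

*Theorem 3:* Let $X$ be compact with Lipschitz boundary, and let the norm be arbitrary. Then

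$$2^{-n}\Lambda(X)\le\liminf_{\varepsilon\to0}\varepsilon^{n-1}K(X,\varepsilon)\le\limsup_{\varepsilon\to0}\varepsilon^{n-1}K(X,\varepsilon)\le\Lambda(X).\tag{8}$$

If $X$ is in addition convex or monotone, then

$$\lim_{\varepsilon\to0}\varepsilon^{n-1}K(X,\varepsilon)=\Lambda(X).\tag{9}$$

Thus a set with Lipschitz boundary has cost of exact order $\varepsilon^{1-n}$ if and only if its normal has no zero coordinate on a set of positive surface measure. This is always so when the boundary is of class $C^1$, since the normal is then continuous and takes every direction.

The gap in (8) cannot be narrowed.

*Theorem 4:* Suppose that the norm and a convex body $H$ are both invariant under all sign changes of the coordinates. Let $P$ be a convex body containing $H$ in its interior, and let $X=P\setminus\operatorname{int}H$. Then $\Lambda(X)=\Lambda(P)+\Lambda(H)$, while

$$\lim_{\varepsilon\to0}\varepsilon^{n-1}K(X,\varepsilon)=\Lambda(P)+2^{-n}\Lambda(H).\tag{10}$$

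For such a norm and every $c\in[2^{-n},1]$, there is a compact set $X$ with Lipschitz boundary for which $\varepsilon^{n-1}K(X,\varepsilon)\to c\,\Lambda(X)>0$.

These results also apply to the multiclass setting of [2]. Take $\varepsilon$ smaller than half the least distance between two classes, and use one output neuron for each class. The accepted regions are then disjoint, and the costs add.

## VI. Dendrite Construction Algorithm

The following procedure achieves (6). Its input is a grid of mesh $\varepsilon$, the cells that meet $\partial X$, and a membership test for $X$. Cells are indexed by $\mathbb Z^n$.

*Algorithm 1: Boundary Construction of an SLMP:*

Step 1) Mark the cells that meet $\partial X$. For $0\le k\le n$, let $S_k$ be the set of initial segments of length $k$ of the marked indexes.

Step 2) For each $1\le k\le n$ and each $s\in S_{k-1}$, split $\{j\in\mathbb Z:(s,j)\notin S_k\}$ into maximal runs $J$ of consecutive integers.

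Step 3) For each run, form the *block* consisting of the closed cells with index in $\{s\}\times J\times\mathbb Z^{n-k}$.

Step 4) Test one point of each block, and discard the block if this point lies in $X$.

Step 5) Enlarge each remaining block to an open box $\prod_i(\alpha_i,\beta_i)$ that misses $X$. Grow an inhibitory dendrite with weights $w^1_i=-\alpha_i$ and $w^0_i=-\beta_i$, omitting the infinite ones.

We now apply the theorems to some standard sets.

*Example 3:* Let $X$ be the set of points of $\{0,1\}^n$ with odd coordinate sum, and let $1/2\le\varepsilon<1$ in the Chebyshev distance. This is the extremal set in the proof of Theorem 1 for the unit cube, so $K(X,\varepsilon)=2^{n-1}+1$. The values $3$ and $5$ for $n=2,3$ are the numbers of dendrites used in Examples 5 and 7 of [1]. They cannot be lowered if all of $Y_\varepsilon$ is to be rejected.

*Example 4:* Let $X$ be a Euclidean ball of radius $r$, and use the Euclidean distance. The integral of $|u_1\cdots u_n|$ over the unit sphere is $2/(n-1)!$. Hence

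$$K(X,\varepsilon)=(2\theta_{n-1}+o(1))(r/\varepsilon)^{n-1}.$$

The constant is $2$ in the plane and $3$ in space. By (3), it grows linearly in $n$ up to a logarithmic factor. By Theorem 4, a spherical hole of the same radius costs asymptotically $2^{-n}$ times as much.

*Example 5:* Let $X\subset[0,1]^n$ be a convex body, and use the Chebyshev distance. The inequality of the means gives $\varphi(u)\le(n-1)!\,\theta_{n-1}n^{-n}\sum_i|u_i|$. The integral $\int|\nu_i|\,d\mu$ is twice the volume of a coordinate projection of $X$, so it is at most $2$. Therefore

$$\Lambda(X)\le2(n-1)!\,\theta_{n-1}\,n^{1-n}.$$

For $n=3$ the bound is $2/3$, and a regular tetrahedron spanned by four vertices of the cube attains it. This tetrahedron costs $(2/3+o(1))\varepsilon^{-2}$ dendrites, whereas the worst compact subset of the cube costs $(1/2+o(1))\varepsilon^{-3}$.

## VII. Conclusion

We have attached sharp dendrite counts to the approximation theorem for a single morphological neuron. The worst case in the Chebyshev distance is known exactly. For convex bodies and for monotone sets with Lipschitz boundary, the coefficient of $\varepsilon^{1-n}$ is an explicit integral. For general Lipschitz sets, the same integral gives the best possible upper and lower constants when the norm is invariant under sign changes. The lower bounds concern the model (1), and they do not apply to dendrites with oblique faces.

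Several questions remain. We have not proved that $\varepsilon^{n-1}K(X,\varepsilon)$ converges for every set with Lipschitz boundary. Theorem 4 shows that the limit, if it always exists, depends on more than the distribution of the normals. When $\Lambda(X)=0$, Theorem 3 gives only $K(X,\varepsilon)=o(\varepsilon^{1-n})$. The best coefficient of $N$ in Theorem 2 is located only between $n$ and $2n-1$. Finally, for $n\ge4$ the numerical value of $\Lambda$ depends on the open problem of finding $\theta_{n-1}$.

## Appendix

*Theorem 1, Section V:*

*Proof:* Put $m_i=\lceil a_i/\varepsilon\rceil$, and divide $R$ into $M$ congruent closed cells with sides $a_i/m_i\le\varepsilon$. A cell that contains a point of $Y_\varepsilon$ misses $X$.

List the cells so that consecutive ones share a facet. Such a list is obtained by induction on $n$, by traversing successive layers in alternating order. Group the list into consecutive pairs, with one cell left over if $M$ is odd. In each group, the union of the cells that miss $X$ is empty or is a closed box. Enlarge each such box to an open box that misses $X$, and make it an inhibitory dendrite. Adding one excitatory dendrite for $R$ proves (5).

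For the lower bound, let $\Gamma$ be the grid of $M$ points whose $i$th coordinates are $ja_i/(m_i-1)$ for $0\le j<m_i$. When $m_i=1$, use the single coordinate $0$. Since $m_i-1<a_i/\varepsilon$, distinct points of $\Gamma$ are more than $\varepsilon$ apart. Call a point even or odd according to the sum of its indexes, and let $X$ be the set of odd points. There are $\lceil M/2\rceil$ even points, and all of them lie in $Y_\varepsilon$.

Consider any neuron that accepts $X$ and rejects $Y_\varepsilon$. At least two of the $m_i$ exceed $1$. So for each $i$, every grid point has a neighbor with the same $i$th coordinate, and one of these two points is odd. Hence every value of the $i$th coordinate on $\Gamma$ is also taken on $X$, and every box containing $X$ contains $\Gamma$. It follows that each even point is rejected by an inhibitory dendrite.

A box that contains two distinct grid points contains two neighboring ones, and so it meets $X$. The even points therefore require $\lceil M/2\rceil$ distinct inhibitory dendrites.

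Finally, choose $x\in X$ with $x_1=0$, and put $z=x-2\varepsilon e_1\in Y_\varepsilon$, where $e_i$ denotes the $i$th unit coordinate vector. A box containing $z$ and a point of $\Gamma$ contains $x$. Thus none of the dendrites already counted rejects $z$, and one more is needed. ■

*Theorem 2, Section V:*

*Proof:* Run Algorithm 1 on a grid with $N=N(\partial X,\varepsilon)$ marked cells. Each block is a closed box made of unmarked cells. It is connected and misses $\partial X$, so it either lies in $X$ or misses $X$. This justifies Steps 4 and 5.

Every unmarked cell belongs to a block, namely the one determined by the first $k$ for which its initial segment is not in $S_k$. A point of $Y_\varepsilon$ lies in a cell that misses $X$. This cell is unmarked, and its block is retained. Hence the resulting boxes cover $Y_\varepsilon$.

A segment $s\in S_{k-1}$ with $q$ extensions in $S_k$ produces at most $q+1$ runs. Since $\#S_0=1$ and $\#S_k\le N$, the number of blocks is at most

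$$\sum_{k=1}^n(\#S_k+\#S_{k-1})\le(2n-1)N+1.$$

For the lower bound, let $X$ consist of the points $x^j=2\varepsilon j(1,\dots,1)$ with $1\le j\le N$. No cell contains two of them, and the grid can be placed so that they are centers of cells. Thus $N(\partial X,\varepsilon)=N$.

The points $y^{j,i}=x^j+2\varepsilon e_i$ lie in $Y_\varepsilon$, and no box that misses $X$ contains two of them. Indeed, a box containing $y^{j,i}$ and $y^{j,i'}$ with $i\ne i'$ contains $x^j$. For $j<j'$ we have $y^{j,i}\le x^{j'}\le y^{j',i'}$ coordinatewise.

The $n(N-1)$ points with $j<N$ lie in $R(X)$, so they require distinct inhibitory dendrites. None of these dendrites rejects $y^{N,1}$, which requires one more. ■

The proof of Theorem 3 uses two lemmas. From now on $|\cdot|$ is the Euclidean norm. Balls, neighborhoods, and distances not written with $d$ are Euclidean.

The first lemma extends (2) to compact sets. For coverings by balls, asymptotics of this kind on arbitrary compact sets are proved in [17].

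*Lemma 1:* If $A\subset\mathbb R^k$ is compact and $S$ is a $k$-simplex, then

$$\lim_{t\to0}t^k\operatorname{vol}(S)\,\mathcal M(A,tS)=\theta_k\operatorname{vol}(A).$$

*Proof:* The set $A$ can be covered by finitely many cubes whose total volume is arbitrarily close to $\operatorname{vol}(A)$. Hence (2) gives the upper bound.

For the lower bound, translate $S$ so that it contains a closed ball of radius $r$ about $0$. Fix an open cube $Q\supset A$ and numbers $\gamma,\eta>0$. Choose a compact $F\subset Q\setminus A$ with $\operatorname{vol}(Q\setminus(A\cup F))<\eta$, and put $A'=F\cup\partial Q$.

Take optimal coverings of $A$ and $A'$ by translates of $tS$, and replace each $z+tS$ by $z+(1+\gamma)tS$. The enlarged simplices cover every point within $\gamma rt$ of $A\cup A'$. Among the other points of $Q$, choose a maximal set with mutual distances at least $\gamma rt$. The open balls of radius $\gamma rt/2$ about the chosen points are disjoint and lie in $Q\setminus(A\cup F)$. So there are at most $c_k\eta(\gamma rt)^{-k}$ chosen points, where $c_k$ depends only on $k$. Translates of $(1+\gamma)tS$ placed at these points cover the rest of $Q$. Therefore

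$$\mathcal M(\overline Q,(1+\gamma)tS)\le\mathcal M(A,tS)+\mathcal M(A',tS)+c_k\eta(\gamma rt)^{-k}.$$

Apply (2) to $\overline Q$ and the upper bound to $A'$, whose volume is at most $\operatorname{vol}(Q)-\operatorname{vol}(A)$. Letting $\eta\to0$ gives

$$\liminf_{t\to0}t^k\operatorname{vol}(S)\,\mathcal M(A,tS)\ge\theta_k\big[(1+\gamma)^{-k}\operatorname{vol}(Q)-\operatorname{vol}(Q)+\operatorname{vol}(A)\big].$$

Now let $\gamma\to0$. ■

Let $X$ have Lipschitz boundary. We use two standard consequences of this assumption [18]. First, $\mu(\partial X)<\infty$, and there is $c_0>0$ such that

$$\mu(B(x,r))\ge c_0r^{n-1}\qquad(x\in\partial X,\ 0<r\le1).\tag{11}$$

Second, consider the following implications for a point $x\in\partial X$, a unit vector $u$, and numbers $\delta,\rho>0$:

$$|z-x|<\rho\ \text{ and }\ (z-x)\cdot u>\delta|z-x|\quad\Longrightarrow\quad z\notin X,\tag{12}$$

$$|z-x|<\rho\ \text{ and }\ (z-x)\cdot u<-\delta|z-x|\quad\Longrightarrow\quad z\in X.\tag{13}$$

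By Rademacher's theorem, for almost every $x$ and every $\delta>0$, both hold with $u=\nu(x)$ once $\rho$ is small enough.

*Lemma 2:* Let $\eta>0$, and assign a number $\delta(u)\in(0,1/2]$ to each unit vector $u$. Then there are $\rho>0$ and finitely many disjoint compact *patches* $G_j\subset\partial X$, with unit vectors $u^j$, such that $\mu(\partial X\setminus\bigcup_jG_j)<\eta$ and the following holds. If $G=G_j$, $u=u^j$, and $\delta=\delta(u)$, then every $x\in G$ satisfies $|\nu(x)-u|<\delta$, (12), and (13). Moreover, if $\pi$ is the orthogonal projection onto $u^\perp$, then

$$|x-x'|\le2|\pi x-\pi x'|,\qquad|(x-x')\cdot u|\le2\delta|\pi x-\pi x'|\qquad(x,x'\in G),\tag{14}$$

$$(1-\delta)^{n-1}\mu(G)\le\operatorname{vol}_{n-1}(\pi G)\le\mu(G).\tag{15}$$

*Proof:* Finitely many of the balls $B(u,\delta(u)/2)$ cover the unit sphere. Assign to almost every $x$ the center $u$ of the first of these balls that contains $\nu(x)$. Applying (12) and (13) to $\nu(x)$ with tolerance $\delta(u)/2$ shows that they hold for $u$ with tolerance $\delta(u)$, once $\rho$ is small.

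For fixed $u$ and $\rho$, the set of $x\in\partial X$ satisfying (12) and (13) is closed, and it grows as $\rho$ decreases. Hence a single $\rho$ works outside a set of measure less than $\eta/2$. Split the remaining points into finitely many Borel sets of diameter less than $\rho$, on each of which $u$ is constant. By inner regularity, pass to compact subsets while losing less than $\eta/2$ in measure.

Let $x,x'\in G$. The point $x'$ belongs to $X$ and is a limit of points outside $X$. So (12) and (13) give $|(x'-x)\cdot u|\le\delta|x'-x|$, and hence $|\pi x-\pi x'|\ge(1-\delta)|x-x'|$. This yields (14). It also yields (15), since a map with Lipschitz constant $\ell$ multiplies $(n-1)$-dimensional Hausdorff measure by at most $\ell^{n-1}$. ■

*Theorem 3, Section V:*

*Proof:* By (4) we may work with $\kappa$ in place of $K$.

*Choice of parameters.* Choose $\lambda\ge1$ with $|z|/\lambda\le\|z\|\le\lambda|z|$ for all $z$. Then $1/\lambda\le h\le\lambda$ on the unit sphere. Put $b=1/(2\lambda\sqrt n)$. The letter $C$ denotes constants that depend only on $X$, $n$, and the norm.

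Fix $L\ge1$, $0<\gamma<1/(4\lambda)$, and $\eta>0$. Call a unit vector $u$ *oblique* if none of its coordinates is zero. Put $\omega(u)=1/\min_i|u_i|$ if $u$ is oblique and $\omega(u)=1/\gamma$ otherwise, and let

$$D(u)=2L+\lambda\omega(u)+\lambda.$$

Choose $\delta(u)>0$ so small that

$$9\sqrt n\,D(u)\,\delta(u)\le\gamma,\tag{16}$$

and so that $|\varphi(u')-\varphi(u)|\le\gamma$ for all unit vectors $u'$ with $|u'-u|<\delta(u)$. Apply Lemma 2, and put $\Sigma=\sum_j\varphi(u^j)\mu(G_j)$. Then

$$|\Sigma-\Lambda(X)|\le C(\gamma+\eta).\tag{17}$$

From now on, $\varepsilon$ is so small that $L\varepsilon\le1$ and $9\sqrt n\,D(u^j)\varepsilon<\rho$ for all $j$. When we treat one patch $G$, we write $u,\delta,D,\omega,h,\pi$ for its data.

If $u$ is oblique, we may reflect coordinates, together with $X$ and the norm, and assume that all $u_i>0$. Define

$$T=\{w\in[0,\infty)^n:w\cdot u=1\},\qquad\Delta=\pi T=T-u.$$

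Every point of $T$ or $\Delta$ has length at most $\omega$. Since $u\in T$, the simplex $\Delta$ contains $0$. The pyramid over $T$ with apex $0$ has height $1$ and volume $1/(n!\prod_iu_i)$. Hence $\operatorname{vol}_{n-1}(\Delta)=1/((n-1)!\prod_iu_i)$. By Lemma 1, for compact $A\subset u^\perp$ and fixed $s>0$,

$$\lim_{\varepsilon\to0}\varepsilon^{n-1}\mathcal M(A,s\varepsilon\Delta)=(h/s)^{n-1}\varphi(u)\operatorname{vol}_{n-1}(A).\tag{18}$$

*Upper bound.* For a patch $G$, let $Y_G$ be the set of points of $Y_\varepsilon$ within $2L\varepsilon$ of $G$. We first show that

$$(y-x)\cdot u\ge(h-D\delta)\varepsilon\qquad(y\in Y_\varepsilon,\ x\in G,\ |y-x|\le2L\varepsilon).\tag{19}$$

Choose $f$ with $\|f\|\le1$ and $f\cdot u=h$. The point $y-\varepsilon f$ lies outside $X$, and it is within $(2L+\lambda)\varepsilon\le D\varepsilon$ of $x$. So (13) gives $(y-\varepsilon f-x)\cdot u\ge-D\delta\varepsilon$, which is (19).

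We now cover $Y_\varepsilon$ by boxes that miss $X$. There are four cases, and together they account for every point.

**Case 1.** *Points of $Y_G$, where $u$ is oblique.* Put $s=h-2\gamma>0$. Let $A$ be a fixed closed neighborhood of $\pi G$ in $u^\perp$, of small radius. For small $\varepsilon$ it contains $\pi Y_G$. Take an optimal covering of $A$ by simplices $a+s\varepsilon\Delta$, and keep those that meet $\pi Y_G$.

For each retained $a$ there is $x_a\in G$ with $|\pi x_a-a|\le(2L+\lambda\omega)\varepsilon\le D\varepsilon$. Define

$$v_a=a+(x_a\cdot u+\gamma\varepsilon)u,\qquad O_a=v_a+(0,7D\varepsilon)^n.$$

Note that $|v_a-x_a|\le2D\varepsilon$. Every $z\in O_a$ satisfies $(z-x_a)\cdot u>\gamma\varepsilon$ and $|z-x_a|\le9\sqrt nD\varepsilon$. By (16) and (12), the box $O_a$ misses $X$.

Let $y\in Y_G$. Choose $a$ with $\pi y\in a+s\varepsilon\Delta$, and $x\in G$ with $|y-x|\le2L\varepsilon$. Then $|\pi x-a|\le D\varepsilon$, so (14) gives

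$$|x-x_a|\le4D\varepsilon,\qquad|(x-x_a)\cdot u|\le4D\delta\varepsilon.$$

It follows that $|y-v_a|<7D\varepsilon$. By (19) and (16), it also follows that

$$(y-v_a)\cdot u\ge(h-5D\delta-\gamma)\varepsilon>s\varepsilon.$$

Since $\pi(y-v_a)\in s\varepsilon\Delta$, the vector $y-v_a$ is a point of $s\varepsilon T$ plus a positive multiple of $u$. All its coordinates are therefore positive, and $y\in O_a$.

Now use (18), shrink $A$ to $\pi G$, and use (15). This shows that $Y_G$ can be covered by at most

$$\big[(1-2\lambda\gamma)^{1-n}\varphi(u)\mu(G)+o(1)\big]\varepsilon^{1-n}$$

open boxes that miss $X$.

**Case 2.** *Points of $Y_G$, where $u_i=0$ for some $i$.* Tile $\mathbb R^n$ by closed boxes of length $\varepsilon/\gamma$ in direction $i$ and length $b\varepsilon$ in the other directions. Let $W$ be the union of the tiles that meet $Y_G$.

Let $z\in W$. Choose $y\in Y_G$ in the same tile, and $x\in G$ within $2L\varepsilon$ of $y$. Then $|z-x|\le D\varepsilon$. Since $u_i=0$, we also have $|(z-y)\cdot u|\le\varepsilon/(2\lambda)$. By (19) and (16),

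$$(z-x)\cdot u\ge\Big(\frac1{2\lambda}-D\delta\Big)\varepsilon>\gamma\varepsilon\ge\delta|z-x|.$$

So $W$ misses $X$, by (12). Furthermore, $|(z-x)\cdot u|\le(2L+1)\varepsilon$.

Suppose that $z,z'\in W$ have the same projection. Their associated points $x,x'\in G$ satisfy $|\pi x-\pi x'|\le2D\varepsilon$. Hence $|(x-x')\cdot u|\le\varepsilon$ by (14) and (16), and so $|z-z'|\le(4L+3)\varepsilon\le7L\varepsilon$.

The set $\pi W$ lies within $D\varepsilon$ of the compact set $\pi G$. By Fubini's theorem and (15),

$$\operatorname{vol}(W)\le7L\varepsilon(\mu(G)+o(1)).$$

Each tile has volume $b^{n-1}\varepsilon^n/\gamma$. Thus $W$ consists of at most $CL\gamma(\mu(G)+o(1))\varepsilon^{1-n}$ tiles, and we enlarge each of them to an open box that misses $X$.

**Case 3.** *Points of $Y_\varepsilon$ within $L\varepsilon$ of $X$ that lie in no $Y_G$.* A nearest point of $X$ to such a point lies on $\partial X$, at distance more than $L\varepsilon$ from all patches. Among these nearest points, choose a maximal set with mutual distances at least $L\varepsilon$. The open balls of radius $L\varepsilon/2$ about the chosen points are disjoint and miss the patches. By (11), there are at most $C\eta(L\varepsilon)^{1-n}$ of them.

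Every point of this case is within $2L\varepsilon$ of a chosen point. A ball of radius $2L\varepsilon$ meets at most $CL^n$ closed cells of a grid of mesh $b\varepsilon$. A cell that meets $Y_\varepsilon$ misses $X$, because its diameter in the norm $\|\cdot\|$ is at most $\varepsilon/2$. Hence $CL\eta\,\varepsilon^{1-n}$ boxes suffice.

**Case 4.** *Points farther than $L\varepsilon$ from $X$.* Their Chebyshev distance from $X$ exceeds $r=L\varepsilon/\sqrt n$. By (11), a maximal subset of $\partial X$ with mutual distances at least $r$ has at most $Cr^{1-n}$ points. Hence $N(\partial X,r)\le Cr^{1-n}$. By Theorem 2, these points are covered by $C(L\varepsilon)^{1-n}$ open boxes that miss $X$.

Adding the four cases gives

$$\limsup_{\varepsilon\to0}\varepsilon^{n-1}\kappa(X,\varepsilon)\le(1-2\lambda\gamma)^{1-n}\Sigma+C(L\gamma+L\eta+L^{1-n}).$$

Use (17), let $\gamma,\eta\to0$, and then let $L\to\infty$. This proves the upper bound in (8).

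*Lower bound.* A *vertex* of a box is a point each of whose coordinates is a finite endpoint of the corresponding interval. For each $\varepsilon$, let $\mathcal O_\varepsilon$ be any finite family of open boxes that miss $X$ and cover $Y_\varepsilon$. Let $V_\varepsilon$ be the number of pairs $(O,v)$ in which $O\in\mathcal O_\varepsilon$ and $v$ is a vertex of $O$. We claim that

$$\liminf_{\varepsilon\to0}\varepsilon^{n-1}V_\varepsilon\ge\Lambda(X).\tag{20}$$

Let $G$ be a patch with oblique $u$, normalized so that all $u_i>0$. For $x\in G$, put $y=x+(h+\gamma)\varepsilon u$. If $\|z-y\|\le\varepsilon$, then $(z-x)\cdot u\ge\gamma\varepsilon$ and $|z-x|\le3D\varepsilon$. So $z\notin X$, by (16) and (12). Since $X$ is compact, $y\in Y_\varepsilon$.

Choose $O\in\mathcal O_\varepsilon$ containing $y$, and let $v\in[-\infty,\infty)^n$ be the vector of its lower endpoints. We show that

$$(y-v)\cdot u\le(h+2\gamma)\varepsilon.\tag{21}$$

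If this fails, then by continuity there is $z\in O$ with $z\le y$ coordinatewise and $(y-z)\cdot u=(h+2\gamma)\varepsilon$. Then $y-z\in(h+2\gamma)\varepsilon T$. Hence $|y-z|\le2D\varepsilon$ and $|z-x|\le4D\varepsilon$, while $(z-x)\cdot u=-\gamma\varepsilon$. By (16) and (13) we get $z\in X$, which is impossible.

Since all $u_i>0$, inequality (21) shows that $v$ is finite, and so it is a vertex of $O$. It also shows that $y-v\in t\varepsilon T$ for some $0<t\le h+2\gamma$. Consequently $|v-x|\le4D\varepsilon$. Because $0\in\Delta$, we also have

$$\pi x=\pi y\in\pi v+(h+2\gamma)\varepsilon\Delta.$$

Thus at least $\mathcal M(\pi G,(h+2\gamma)\varepsilon\Delta)$ pairs $(O,v)$ have their vertex within $4D\varepsilon$ of $G$.

The patches are disjoint and compact, so for small $\varepsilon$ no pair is counted for two of them. A patch whose vector is not oblique contributes nothing to $\Sigma$. By (18) and (15), and since $\delta\le\gamma$,

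$$\liminf_{\varepsilon\to0}\varepsilon^{n-1}V_\varepsilon\ge\Big(\frac{1-\gamma}{1+2\lambda\gamma}\Big)^{n-1}\Sigma.$$

Letting $\gamma,\eta\to0$ and using (17) proves (20). A box has at most $2^n$ vertices, so the lower bound in (8) follows.

*Convex and monotone sets.* By (20), equation (9) follows once we show that every open box $O$ missing $X$ lies in an open box that misses $X$ and has at most one vertex.

Let $X$ be convex. There are $a\ne0$ and $t$ with $a\cdot z>t$ on $O$ and $a\cdot z\le t$ on $X$. Remove the upper bound of $O$ in each coordinate with $a_i\ge0$, and the lower bound in each coordinate with $a_i\le0$. The infimum of $a\cdot z$ is unchanged, and it is not attained on an open set. So the enlarged box misses $X$, and it has at most one vertex.

Let $X$ be monotone. If $O$ misses $[0,\infty)^n$, then it lies in a half-space $\{z_i<0\}$, which has no vertex. Otherwise choose $o\in O\cap[0,\infty)^n$, and replace $O$ by $O+[0,\infty)^n$, which has at most one vertex. If this box contained some $x\in X$, then the coordinatewise minimum of $o$ and $x$ would lie in both $O$ and $X$, which is impossible. ■

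*Theorem 4, Section V:*

*Proof:* For any convex body $B$, let $\kappa^\circ(B,\varepsilon)$ be the least number of open boxes in $\operatorname{int}B$ that cover $\{y\in B:d(y,\partial B)>\varepsilon\}$. Let $P$ be a convex body with $B\subset\operatorname{int}P$. The set $P\setminus\operatorname{int}B$ has Lipschitz boundary. A box that misses it is connected, and so lies either outside $P$ or in $\operatorname{int}B$. Using also $\varphi(-u)=\varphi(u)$, we obtain

$$\kappa(P\setminus\operatorname{int}B,\varepsilon)=\kappa(P,\varepsilon)+\kappa^\circ(B,\varepsilon),\qquad\Lambda(P\setminus\operatorname{int}B)=\Lambda(P)+\Lambda(B).\tag{22}$$

If $P$ is a coordinate cube, then $\kappa(P,\varepsilon)\le2n$ and $\Lambda(P)=0$. Theorem 3 therefore gives, for every convex body $B$,

$$2^{-n}\Lambda(B)\le\liminf_{\varepsilon\to0}\varepsilon^{n-1}\kappa^\circ(B,\varepsilon)\le\limsup_{\varepsilon\to0}\varepsilon^{n-1}\kappa^\circ(B,\varepsilon)\le\Lambda(B).\tag{23}$$

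Choose $r$ with $H\subset[-r,r]^n$. Write $z^+$ for the coordinatewise positive part of $z$, and define

$$H'=\{z\in[-r,\infty)^n:z^+\in H\}.$$

By symmetry and convexity, $H\cap[0,\infty)^n$ is monotone. Hence $H'$ is a convex body containing $H$, and it agrees with $H$ in the open positive orthant.

We compute $\Lambda(H')$. Consider a point $z\in\partial H'$ at which the normal exists and some $z_i<0$. If $z_i=-r$, the normal is $-e_i$. If $z_i>-r$, then $z$ is interior to a segment of $H'$ parallel to $e_i$, so $\nu_i=0$. In both cases $\varphi(\nu)=0$. The coordinate hyperplanes pass through the interior point $0$, and so they meet $\partial H$ and $\partial H'$ in null sets. Thus only the open positive orthant contributes to $\Lambda(H')$. By the symmetry of $H$ and of the norm,

$$\Lambda(H')=2^{-n}\Lambda(H).\tag{24}$$

Next take an optimal family of boxes for $\kappa^\circ(H',\varepsilon)$, and keep those that meet $[0,\infty)^n$. The upper vertex $t$ of such a box has positive coordinates and lies in $H'$, hence in $H$. Replace the box by $\prod_i(-t_i,t_i)$, which lies in $\operatorname{int}H$.

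Let $y\in H$ with $d(y,\partial H)>\varepsilon$. By symmetry, $\bar y=(|y_1|,\dots,|y_n|)$ has the same property. Since $H\subset H'$, also $d(\bar y,\partial H')>\varepsilon$. So $\bar y$ lies in a retained box, and $y$ lies in its replacement. This proves $\kappa^\circ(H,\varepsilon)\le\kappa^\circ(H',\varepsilon)$.

Now apply the lower bound in (23) to $H$, and the upper bound in (23) to $H'$. With (24), this gives $\varepsilon^{n-1}\kappa^\circ(H,\varepsilon)\to2^{-n}\Lambda(H)$. Equation (10) follows from (22), (9), and (4).

For the last assertion, take $H=\{z:\sum_i|z_i|\le1\}$, for which $\Lambda(H)>0$, and

$$P=\Big\{z\in[-r,r]^n:\sum_iz_i\le nr-s\Big\},\qquad r\ge2,\quad0\le s\le r.$$

Then $H\subset\operatorname{int}P$, and $\Lambda(P)$ is a fixed positive multiple of $s^{n-1}$. So $\Lambda(P)$ takes every value in $[0,\infty)$, and the ratio of (10) to $\Lambda(X)$ takes every value in $[2^{-n},1)$. The value $1$ is attained by $X=H$, by (9). ■

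## References

[1] G. X. Ritter and G. Urcid, "Lattice algebra approach to single-neuron computation," *IEEE Trans. Neural Networks*, vol. 14, no. 2, pp. 282–295, 2003.

[2] G. X. Ritter, L. Iancu, and G. Urcid, "Morphological perceptrons with dendritic structure," in *Proc. IEEE Int. Conf. Fuzzy Systems*, 2003, pp. 1296–1301.

[3] P. Sussner and E. L. Esmi, "Morphological perceptrons with competitive learning: Lattice-theoretical framework and constructive learning algorithm," *Inform. Sci.*, vol. 181, no. 10, pp. 1929–1950, 2011.

[4] H. Sossa and E. Guevara, "Efficient training for dendrite morphological neural networks," *Neurocomputing*, vol. 131, pp. 132–142, 2014.

[5] D. S. Myers, "The synaptic morphological perceptron," *Proc. SPIE*, vol. 6315, 2006.

[6] R. Mondal, S. Santra, S. S. Mukherjee, and B. Chanda, "Morphological network: How far can we go with morphological neurons?" in *Proc. British Machine Vision Conf.*, 2022, arXiv:1901.00109.

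[7] K. Fotopoulos and P. Maragos, "Training deep morphological neural networks as universal approximators," arXiv:2505.09710, 2025.

[8] Y. Crama and P. L. Hammer, *Boolean Functions: Theory, Algorithms, and Applications*. Cambridge, U.K.: Cambridge Univ. Press, 2011.

[9] C. H. Papadimitriou and M. Yannakakis, "On the approximability of trade-offs and optimal access of web sources," in *Proc. 41st Symp. Foundations of Computer Science*, 2000, pp. 86–92.

[10] A. E. Litvak and G. V. Livshyts, "New bounds on the minimal dispersion," arXiv:2108.10374, 2021.

[11] T. Wegel, F. Di Gennaro, G. So, and F. Yang, "Hedging on the frontier: Learning new tasks with few samples," arXiv:2605.30997, 2026.

[12] P. M. Gruber, "Asymptotic estimates for best and stepwise approximation of convex bodies I," *Forum Math.*, vol. 5, pp. 281–297, 1993.

[13] C. A. Rogers, *Packing and Covering*. Cambridge, U.K.: Cambridge Univ. Press, 1964.

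[14] J. Januszewski, "Covering the plane with translates of a triangle," *Discrete Comput. Geom.*, vol. 43, no. 1, pp. 167–178, 2010.

[15] C. A. Rogers, "A note on coverings," *Mathematika*, vol. 4, pp. 1–6, 1957.

[16] J. Wang and F. Xue, "Lower bound for the translative covering density of a simplex," arXiv:2612.33109, 2026.

[17] A. Anderson, A. Reznikov, O. Vlasiuk, and E. White, "Polarization and covering on sets of low smoothness," arXiv:2106.11956, 2021.

[18] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. Boca Raton, FL: CRC Press, 1992.
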